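# Uniform Non-Oscillation of Gradient Trajectories over Real Algebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a polynomial and let $V\subset\mathbb R^n$ be a real algebraic set, possibly singular and unbounded. We prove that a gradient trajectory of $f$ on the smooth part of $V$ either lies in a given algebraic hypersurface or meets it in a number of points bounded in terms of $n$ and the degrees alone. Its total curvature is bounded in the same way. The non-oscillation theorem holds for definable families in every polynomially bounded o-minimal structure, and it also covers projected gradient flows. It implies the finiteness conjecture for analytic gradients, and hence the existence of limit tangents for their convergent trajectories. The bounds are not made explicit.

**Keywords** Gradient trajectory, real algebraic set, generalized critical value, finiteness conjecture, non-oscillation.

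## 1 Introduction

Let $V\subset\mathbb R^n$ be a real algebraic set, $M=\mathrm{Reg}(V)$ its smooth part, and $f$ a polynomial. The basic local method for minimizing $f$ over $V$ follows the equation

$$\dot x=-\nabla_Mf(x),\tag{1}$$

where $\nabla_Mf$ is the projection of $\nabla f$ to $T_xM$. The gradient can tend to zero at a critical point, near $\mathrm{Sing}(V)$, or at infinity. These three cases give rise to the set

$$K(f,M)=K_0(f,M)\cup K_1(f,M)\cup K_\infty(f,M)$$

of generalized critical values. Wang, Yang and Zhi [1] showed that it is finite and used it to compute $\inf_Vf$; see also [2–4]. We ask whether the path (1) is itself finite, in the sense that it cannot cross an algebraic hypersurface infinitely often.

Łojasiewicz [5] proved that bounded trajectories of analytic gradients converge. Uniform bounds for their length are given in [6, 7]. Kurdyka, Mostowski and Parusiński [8] proved Thom's conjecture that the secants at the limit point converge. This was extended to polynomially bounded structures in [9], and to semi-algebraic trajectories that escape to infinity with bounded values of $f$ in [10].

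The stronger *finiteness conjecture* (see [8, 11]) says that a convergent trajectory of an analytic gradient eventually stays inside or outside any given subanalytic set. It implies the Arnold–Thom conjecture that the tangents converge. It is known in dimension two and on isolated surface singularities [12], and there are partial results in higher dimension [11, 13, 14]. As far as we know, both conjectures have remained open from dimension three on.

**Theorem 1.1** *For all $n$ and $D$ there is a number $C(n,D)$ with the following properties. Let $V\subset\mathbb R^n$ be a real algebraic set defined by polynomials of degree at most $D$, and let $\deg f\le D$. Let $x(t)$ be a nonconstant solution of* (1) *on any time interval.*

1. *If $P$ is a polynomial of degree at most $D$, then $P(x(t))$ vanishes identically or has at most $C(n,D)$ zeros.*
2. *The total curvature of the trajectory is at most $C(n,D)$.*
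3. *For every point $x_0$ off the trajectory, the spherical curve $(x(t)-x_0)/|x(t)-x_0|$ has length at most $C(n,D)$.*

**Theorem 1.2** *Let $f$ be a real analytic function on a real analytic Riemannian manifold. Let $x(t)$, $t\ge0$, be a nonconstant gradient trajectory converging to a point $x_0$. For every subanalytic set $A$, either $x(t)\in A$ for all large $t$, or $x(t)\notin A$ for all large $t$. In any analytic chart at $x_0$, the direction $\dot x/|\dot x|$ has a limit.*

**Example 1.3** Let $T_D$ be the Chebyshev polynomial, $V=\{x_{j+1}=T_D(x_j),\ 1\le j<n\}$, and $f=x_1$. The curve $V$ is a trajectory, and it meets $x_n=0$ in $D^{n-1}$ points. Thus $C(n,D)\ge D^{n-1}$.

**Example 1.4** The function $x^2+y^2$ decreases along the field $(-x-y,\,x-y)$, which makes a constant angle with its gradient. The nonconstant trajectories nevertheless meet every line through the origin infinitely often. So an angle condition cannot replace the gradient equation.

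**Main contributions.**

- We prove a uniform non-oscillation theorem for definable *gradient relations* (Theorem 2.2). Both theorems above follow from it.
- Its main ingredient is a Sard theorem with parameters. Motion along the bounded fibres of a normal fibration is controlled by the variation of finitely many bounded definable functions on the base (Proposition 3.4).
- We deduce that projected gradient descent on a basic closed semi-algebraic set changes its active constraints a bounded number of times (Corollary 5.1).

Several ideas come from earlier work. Control functions built from curves of smallest gradient appear in [6, 7, 15], and asymptotic critical values were used to control trajectories in [8]. Lemma 2.4 is in the spirit of Verdier's condition [16]. The induction on dimension is suggested by Khovanskii's Rolle theorem [17].

**Outline of the paper.** Section 2 contains definitions and two lemmas on definable functions. Section 3 treats nearly critical values and motion along fibres. Section 4 carries out the induction. Section 5 derives the algebraic, analytic and semi-algebraic statements.

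## 2 Preliminaries

Fix a polynomially bounded o-minimal structure on the real field [18]. The semi-algebraic sets and the globally subanalytic sets are examples.

Every definable object below is a member of a definable family. A *constant* depends only on these families, and not on the member or on the trajectory. "Bounded" means bounded by a constant, and $C$ denotes constants that may change from line to line. Cell decomposition and definable choice work in families, so the objects we construct again belong to definable families. A real number chosen with reference to a trajectory is treated as one more parameter.

Decompositions are taken of class $C^3$. We put $\operatorname{dist}(x,\emptyset)=\infty$ and $0\cdot\infty=0$.

**Definition 2.1** A definable set $\Lambda\subset\mathbb R^n\times\mathbb R^n\times\mathbb R$ is a *gradient relation* if $dv=\langle\xi,dx\rangle$ along every definable $C^1$ arc $(x,\xi,v)$ in $\Lambda$. A *trajectory* of $\Lambda$ is a locally absolutely continuous curve $(x(t),v(t))$ such that, almost everywhere,

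$$(x,\dot x,v)\in\Lambda,\qquad \dot v=|\dot x|^2 .$$

This is close to the notion of a conservative field [19]. The basic example is $\{(x,-\nabla_Mf(x),-f(x)):x\in M\}$.

**Theorem 2.2** *Given a definable family of gradient relations and a definable family of sets $A\subset\mathbb R^n$, there is a constant $C$ such that $\{t:x(t)\in A\}$ has at most $C$ connected components, for every $A$ and every trajectory of every relation in these families.*

It suffices to treat trajectories on compact intervals. We may therefore assume that $|v|\le v_{\max}$ on $\Lambda$, where $v_{\max}$ is a parameter.

A *$d$-graph* is the graph of a definable $C^3$ map with bounded derivative over an open subset of a coordinate $d$-plane. A definable set of dimension at most $d$ is the disjoint union of boundedly many $d$-graphs and a set of smaller dimension.

The next lemma is of a kind familiar from Lipschitz stratifications [20]. It is the only place where polynomial boundedness is used.

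**Lemma 2.3** *Let $F$ be a definable function on a definable $d$-dimensional manifold $Z$. There is a closed definable set $Z'\subset\overline Z$ of dimension less than $d$, containing $\overline Z\setminus Z$, such that on $Z\setminus Z'$ the function $F$ is $C^3$, has locally constant sign, and satisfies*

$$|\nabla F(z)|\operatorname{dist}(z,Z')\le C|F(z)|.$$

*Proof* First let $Z$ be open in $\mathbb R^d$, and fix a coordinate $z_i$. The preparation theorem [21] gives a finite definable partition, uniform in the parameters, on each piece of which

$$F=A\,|z_i-\theta|^{\lambda}\,U .$$

Here $A$ and $\theta$ do not depend on $z_i$, $z_i\ne\theta$, $|U-1|<1/2$, and $\lambda$ belongs to a fixed finite set. Refine the partition so that $F$ is $C^3$ on the open cells and $F,\partial_iF,\partial_i^2F$ have constant signs there. Let $Z'$ be the union, over all $i$, of the frontiers of the open cells.

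Take $0<\rho<\operatorname{dist}(z,Z')$. On the segment $z+se_i$, $|s|\le\rho/2$, the factor $|z_i-\theta|$ varies by a factor of at most $3$. So $|F|\le C|F(z)|$ there. Since $|\partial_iF|$ is monotone on the segment, $\rho|\partial_iF(z)|\le C|F(z)|$.

In general, decompose $Z$ into $d$-graphs and pull $F$ back to the coordinate planes. Segments lift to the graphs with bounded distortion, so the inequality transfers. ∎

**Lemma 2.4** *Let $B$ be a definable manifold and $u:\Sigma\to B$ a definable map. Let $\lambda(p)\in T^*_{u(p)}B$ depend definably on $p\in\Sigma$, and let $\chi$ be a bounded definable map on $\Sigma$. Suppose that $|\lambda\cdot du|\le|d\chi|$ along every definable arc in $\Sigma$, except at finitely many points. Then there is a bounded definable map $\Theta$ on $B$ such that, off a nowhere dense definable set, $\Theta$ is $C^1$ and*

$$|\lambda(p)\cdot\zeta|\le|D\Theta(u)\zeta|\qquad\text{for all }p\text{ over }u\text{ and all }\zeta\in T_uB .$$

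*Proof* Every definable local section $p(u)$ satisfies $|\lambda(p(u))\cdot\zeta|\le|D(\chi\circ p)\zeta|$ at generic $u$.

Suppose that $\sup|\lambda|=\infty$ over every point of a small coordinate box. Choose a definable family of sections $p_T$ with $|\lambda(p_T)|\ge T$. Then the integral of $|D(\chi\circ p_T)|$ over the box tends to infinity with $T$. This is impossible, because on coordinate lines the components of $\chi\circ p_T$ are bounded and have boundedly many intervals of monotonicity. So $\sup|\lambda|$ is finite over generic $u$.

Let $j$ be the dimension of the span of the covectors over $u$. Choose definably $p_1(u),\dots,p_j(u)$ whose covectors span a parallelepiped of at least half the supremal volume. By Cramer's rule, every $\lambda(p)$ over $u$ is a combination of the $\lambda(p_i)$ with coefficients of modulus at most $2$. Take for $\Theta$ a constant multiple of $(\chi\circ p_1,\dots,\chi\circ p_j)$, padded with zeros. ∎

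A *test function* is a bounded definable function $\varphi$ on a definable subset of $\mathbb R^n$, together with a partition of its domain into manifolds on which it is $C^1$. We write $\nabla\varphi$ for the gradient along these manifolds. Along a trajectory we put $\dot\varphi=\langle\nabla\varphi,\dot x\rangle$ on the domain, and $\dot\varphi=0$ elsewhere.

An absolutely continuous curve is tangent to a submanifold at almost every time that it spends there. So $\dot\varphi$ is the derivative of $\varphi(x(t))$ almost everywhere when $\varphi$ is locally Lipschitz on an open set containing the trajectory.

We often use the following elementary *splitting principle*. Let $\psi(t)$ be continuous and let $k_1<k_2$ be constants. Suppose that the truncation of $\psi$ to $[k_1,k_2]$ has bounded variation. Then time can be cut into boundedly many compact intervals, on each of which $\psi\ge k_1$ throughout or $\psi\le k_2$ throughout. To estimate the variation of a truncation, we need a gradient bound only where $k_1<\psi<k_2$.

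## 3 Nearly Critical Values and Motion along Fibres

### 3.1 A Quantitative Sard Theorem

We begin with the case without parameters. It is an analogue at infinity of Yomdin's theorem on nearly critical values [22]. Let $M\subset\mathbb R^n$ be a definable manifold and $F:M\to\mathbb R^k$ a definable $C^1$ map. Let $\nu(x)$ be the distance from $dF(x)$ to the non-surjective linear maps $T_xM\to\mathbb R^k$.

**Proposition 3.1** *For each $\varepsilon>0$, the set $K^\varepsilon=\{F(x):|x|\nu(x)\le\varepsilon\}$ lies within distance $C\varepsilon$ of a set of dimension less than $k$. This set belongs to a definable family, and $C$ does not depend on $\varepsilon$.*

*Proof* Choose definably $x(y)$ with $F(x(y))=y$ and $|x(y)|\nu(x(y))\le\varepsilon$ for $y\in K^\varepsilon$. Extend it by zero, and apply Lemma 2.3 on $\mathbb R^k$ to its coordinates and to the characteristic function of $K^\varepsilon$. At $y\in K^\varepsilon\setminus Z'$ we have $dF\circ Dx=I$, so $\nu\ge1/|Dx|$. Hence $\operatorname{dist}(y,Z')\le C|x|/|Dx|\le C\varepsilon$. ∎

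The closure of each $K^\varepsilon$ contains $K_0\cup K_1\cup K_\infty$. So Proposition 3.1 is a quantitative form of the Sard theorem of [1, 4]. For trajectories we need a version along the fibres of a fibration.

### 3.2 Normal Coordinates

Let $N\subset\mathbb R^n\times(0,\infty)$ be a definable manifold of positive codimension $e$, with points $u=(z,\rho)$. The coordinate $\rho$ serves as a scale. On tangent vectors of $N$ we use the hyperbolic norm $|\zeta|=|\zeta|_{\rm euc}/\rho$, and we identify vectors with covectors by this norm.

Let $E(u):\mathbb R^e\to\mathbb R^{n+1}$ be a definable $C^1$ Euclidean orthonormal frame of the normal space. Fix a constant $K\ge1$. For a unit vector $\omega\in\mathbb R^e$ write $\nu=E(u)\omega=(\nu',\nu_0)$. Whenever $1-\nu_0\ge1/K$, put

$$Y=\frac{\nu'}{1-\nu_0},\qquad \tau=\frac{\rho}{1-\nu_0},\qquad X(u,\omega)=z+\rho Y .$$

This is the hyperbolic Gauss map of $N$; compare [23]. The map $A(w',w_0)=w'+w_0Y$ is a Euclidean isometry from $\nu^\perp$ onto $\mathbb R^n$, because $|Y|^2=(1+\nu_0)/(1-\nu_0)$. Differentiation gives

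$$dX=A(du+\tau\,d\nu).\tag{2}$$

Let $\Sigma$ be the set of $p=(u,\omega,\xi,v)$ with $(X(u,\omega),\xi,v)\in\Lambda$. For $p\in\Sigma$ put

$$\hat\xi=A^{-1}\xi,\qquad \alpha=\tau E^{\mathsf T}\hat\xi,\qquad a=|\alpha|,\qquad b\cdot\zeta=\langle\hat\xi,\ \zeta+\tau(D_\zeta E)\omega\rangle .$$

By (2), along definable arcs in $\Sigma$,

$$dv=b\cdot du+\alpha\cdot d\omega.\tag{3}$$

A bounded definable map $\Theta$ on $N$ defines, where it is $C^1$, a seminorm $\|\zeta\|=|D\Theta\,\zeta|$. To *enlarge* $\Theta$ is to append bounded components. We always include the entries of $E$, whose own seminorm is written $\|\cdot\|_0$.

A *lift* of a trajectory is an absolutely continuous curve $(u,\omega)$ with $x=X(u,\omega)$. When working with a lift we reparametrize time so that $\dot x=\rho^2\xi$. The variations that we estimate are unaffected.

**Lemma 3.2** *Put $\kappa=K^{-2}$. Almost everywhere along a lift,*

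$$\dot v=b\cdot\dot u+\alpha\cdot\dot\omega,\qquad \alpha\cdot\dot\omega\ge\kappa a^2-a\|\dot u\|_0,\qquad|\dot\omega|\le4a+\|\dot u\|_0.\tag{4}$$

*If $\|\cdot\|_0\le\|\cdot\|\le\eta|\cdot|$ at $u$, with $\eta\le1/(6K)$, then also*

$$|b-\dot u|\le3K\|\dot u\|+\eta a,\qquad\|\dot u\|\le2\|b\|+\eta a,\qquad\|b\|\le2\|\dot u\|+\eta a.\tag{5}$$

*Proof* By (2),

$$\dot u+\tau(D_{\dot u}E)\omega+\tau E\dot\omega=\rho^2\hat\xi .$$

The normal part of this equation is $\dot\omega=(1-\nu_0)^2\alpha-E^{\mathsf T}(D_{\dot u}E)\omega$. Together with $\dot v=\langle\xi,\dot x\rangle$, this gives (4).

Let $S\zeta$ be the tangential part of $\tau(D_\zeta E)\omega$. The operator $S$ is a multiple of a shape operator, so it is symmetric. Moreover $|S\zeta|\le K\|\zeta\|_0$. The tangential part of the equation says that $(I+S)\dot u$ is the tangential part of $\rho^2\hat\xi$. Hence

$$b=(I+S)^2\dot u+\beta,\qquad\text{with}\quad|\beta\cdot\zeta|\le a\|\zeta\|_0 .$$

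This proves the first inequality in (5). The others follow by applying $\|\cdot\|\le\eta|\cdot|$ to $b-\dot u$. ∎

### 3.3 Length in the Fibres

The next lemma places the nearly critical values of each fibre close to finitely many *sheets*. A *band* is the open region between two consecutive sheets.

**Lemma 3.3** *Over each component of the complement of a closed nowhere dense definable subset of $N$, there are definable $C^1$ functions*

$$-v_{\max}=c_0<\dots<c_m=v_{\max},$$

*with $m$ bounded, having the following properties.*

1. *On each band there is a bounded definable $C^1$ function $\Psi(u,v)$, nondecreasing in $v$, with $a\Psi_v\ge1$ at all points of $\Sigma$ over the band.*
2. *For a constant $C_1$, every point of $\Sigma$ over the component satisfies $|v-c_i(u)|\le C_1a$ for some $i$.*
3. *There is a bounded definable map $\Theta_1$ on $N$ whose seminorm satisfies, over the bands,*

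$$|(b-\mu)\cdot\zeta|\le a\|\zeta\|_1,\qquad\text{where }\mu=-\Psi_u/\Psi_v.\tag{6}$$

*Proof* Apply Lemma 2.4 over the base $N\times\mathbb R$ to the pairs $(p,k)$ with $k\ge0$ and $ka\le1$. Use the covector $k(dv-b\cdot du)$ and $\chi=\omega$. The hypothesis holds by (3). We obtain a bounded map $\Theta^*$ with $a|\partial_v\Theta^*|\ge1$ over generic $(u,v)$.

Choose the bands so that each $\partial_v\Theta^*_j$ has constant sign, and let $\Psi=\sum\pm\Theta_j^*$ with these signs. This proves 1.

Refine the bands so that $\Psi_v$ is monotone in $v$. Starting from a point of $\Sigma$ over a band, we then have $\Psi_v\ge1/a$ all the way to one of the two adjacent sheets. Since $\Psi$ is bounded, 2 follows.

Along arcs, $d\Psi=\Psi_v\big((b-\mu)\cdot du+\alpha\cdot d\omega\big)$. So $|(b-\mu)\cdot du|/a\le|d\Psi|+|d\omega|$, and Lemma 2.4 gives 3. ∎

We record one more estimate. For definable functions $c<c+h$ on $N$, put

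$$U=(v-c)/h,\qquad\mu'=dc+U\,dh .$$

Then $h\,dU=(b-\mu')\cdot du+\alpha\cdot d\omega$. By Lemma 2.4 we can enlarge $\Theta$ so that, over generic $u$,

$$|(b-\mu')\cdot\zeta|\le(a+h)\|\zeta\|\qquad\text{whenever }0\le U\le1.\tag{7}$$

Suppose also that $\|\cdot\|\le\eta|\cdot|$ with $\eta\le1$, and that $|dh|\le C_0h$ at $u$. Then

$$\|b-dc\|\le\varepsilon(a+h),\qquad\text{where }\varepsilon=\eta(1+C_0).\tag{8}$$

**Proposition 3.4** *Fix a test function $\varphi$ and a finite list of definable functions $\gamma$ on $N$. There are a bounded definable map $\Theta$, a finite list $\mathcal H$ of definable functions, a closed nowhere dense definable set $N'\subset N$ off which these are $C^1$, and a constant $C$, with the following property.*

*For every $C_0\ge1$, let $\eta>0$ be small enough. Consider a lift over $[t_0,t_1]$ that avoids $N'$ and along which*

$$\|\cdot\|\le\eta|\cdot|,\qquad|dh|\le C_0|h|\quad(h\in\mathcal H).\tag{9}$$

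*Then*

$$\int_{t_0}^{t_1}a\,dt+\int_{\{\rho|\nabla\varphi|\le K\}}|\dot\varphi|\,dt\le C+C\int_{t_0}^{t_1}\|\dot u\|\,dt.\tag{10}$$

*The first term on the right can be omitted if, for some $\gamma$ in the list, $v\ge\gamma(u)$ at $t_0$ and $v\le\gamma(u)$ at $t_1$.*

*Proof* Start with Lemma 3.3, including $E$ in $\Theta_1$. Put $L=16/\kappa$. Let $Q$ be the set of $(u,v)$ over which some point of $\Sigma$ has $a\le L\|b\|_1$.

Refine the bands so that each is contained in $Q$ or disjoint from it. Include among the sheets the functions $\gamma$, truncated to $[-v_{\max},v_{\max}]$. Let $\mathcal H$ consist of the heights $h$ of the bands.

The map $\Theta$ will be an enlargement of $\Theta_1$ satisfying (7) for each band. The further enlargements made below do not depend on $C_0$ or $\eta$. All exceptional sets are put into $N'$.

*Step 1: on a sheet $v=c(u)$.* Apply Lemma 2.4 to the covectors $k(b-dc)$ with $k\ge0$ and $ka\le1$. After enlarging $\Theta$, we have $|(b-dc)\cdot\zeta|\le a\|\zeta\|$. At almost every time spent on the sheet, $\dot v=dc\cdot\dot u$. So (4) gives $\kappa a\le2\|\dot u\|$.

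*Step 2: in a band disjoint from $Q$.* By (5), $\|\dot u\|_1\le\kappa a/4$ for small $\eta$. Hence (4) and (6) give

$$\dot\Psi\ge\Psi_v\big(\kappa a^2-2a\|\dot u\|_1\big)\ge\kappa a/2 .$$

*Step 3: in a band $c<v<c+h$ contained in $Q$.* Put $W(u)=\|dc\|_1$. By (8), over every $(u,v)$ in the band with $u$ on the lift there is a point $p_0$ with

$$a_0\le L\|b_0\|_1\le LW+L\varepsilon(a_0+h).$$

For small $\varepsilon$ this gives $a_0\le2L(W+\varepsilon h)$. Now $\Psi_v\ge1/a_0$ and $\Psi$ is bounded. Integrating in $v$ and taking $\varepsilon$ smaller, we obtain

$$h\le C_*W,\qquad a_0\le4LW,$$

where $C_*$ is $4L$ times a fixed bound for the oscillation of $\Psi$. In particular $W>0$.

At the point of the trajectory, (5) and (8) now give

$$\|\dot u\|_1\le3W+3\varepsilon a,\qquad W\le4\|\dot u\|_1+4\varepsilon a.\tag{11}$$

Let $p_0$ lie over the same $(u,v)$ as this point. Write

$$b-\mu'=(b-\mu)+(\mu-b_0)+(b_0-\mu').$$

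Applying (6) to the first two terms and (7) to the third, we get

$$|(b-\mu')\cdot\dot u|\le a\|\dot u\|_1+CW\|\dot u\| .$$

Together with (4) and the first part of (11), this yields

$$h\dot U\ge\tfrac12\kappa a^2-6aW-CW\|\dot u\|\ge W\big(a-CW-C\|\dot u\|\big).$$

By the second part of (11), $(h/W)\dot U\ge a/2-C\|\dot u\|$ for small $\varepsilon$.

Append $\vartheta=\min(h/W,C_*)$ to $\Theta$, with $\vartheta=C_*$ where $W=0$. Then $G=\vartheta U$ satisfies $\dot G\ge a/2-C\|\dot u\|$.

*Step 4: summation.* In each band we now have a bounded function $G$, nondecreasing in $v$, with

$$a\le C\dot G+C\|\dot u\| .$$

In Step 2 it is $G=\Psi$. Append to $\Theta$ its limits $G_-(u)$ and $G_+(u)$ at the lower and upper sheet. Extend $G$ by $G_-$ below the band and by $G_+$ above it. By monotonicity, the extension is continuous off $N'$.

The times in the band form a union of relatively open intervals. Only finitely many of these join the two sheets or contain $t_0$ or $t_1$. Take any finite collection that includes those intervals.

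Between consecutive members of the collection, the trajectory leaves and re-enters through the same sheet. There $G$ changes by an increment of $G_-$ or of $G_+$. So the sum of the increments of $G$ over the collection is at most

$$G(t_1)-G(t_0)+\int\|\dot u\|\,dt .$$

Summing over the bands and adding Step 1 bounds $\int a\,dt$ as in (10).

Under the additional hypothesis, a band above $\gamma$ has $G(t_1)=G_-(u(t_1))$ and $G(t_0)\ge G_-(u(t_0))$. A band below $\gamma$ has the corresponding relations with $G_+$. So $G(t_1)-G(t_0)\le\int\|\dot u\|\,dt$ for every band, and the constant term disappears.

*Step 5: the test function.* Define $b_\varphi$ and $\alpha_\varphi$ as in Section 3.2, with $\nabla\varphi$ in place of $\xi$. Where $\rho|\nabla\varphi|\le K$, we have $|\alpha_\varphi|\le K^2$, and

$$d\varphi=b_\varphi\cdot du+\alpha_\varphi\cdot d\omega$$

at generic points of definable arcs. By Lemma 2.4 we may assume that $|b_\varphi\cdot\zeta|\le\|\zeta\|$ there. So $|\dot\varphi|\le\|\dot u\|+K^2|\dot\omega|$, and (4) completes the proof. ∎

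The proposition remains valid if $\Theta$ is enlarged further.

## 4 The Induction

We prove the following statement by induction on $d$, for $-1\le d\le n-1$.

> $\mathbf P(d)$. For every test function $\varphi$ and every definable set $Z$ with $\dim Z\le d$, the integral of $|\dot\varphi|$ over the times at which $|\nabla\varphi(x)|\operatorname{dist}(x,Z)\le1$ is bounded.

By scaling $\varphi$, the number $1$ can be replaced by any constant. The statement $\mathbf P(-1)$ is trivial.

**Lemma 4.1** *Assume $\mathbf P(d-1)$, where $d\le n$. Then the integral of $|\dot\varphi|$ over the times spent in a definable set of dimension at most $d$ is bounded.*

*Proof* Intersect the set with the strata of $\varphi$, and partition the result into manifolds. On each of them, $\dot\varphi$ can be computed almost everywhere from the gradient of the restriction of $\varphi$. Lemma 2.3 bounds this gradient by $C/\operatorname{dist}(x,Z')$, with $\dim Z'<d$. Apply $\mathbf P(d-1)$. ∎

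For the rest of this section assume $\mathbf P(d-1)$, where $0\le d<n$, and fix $\varphi$ and $Z$. We may suppose that $Z$ is a single $d$-graph. Put $r=\operatorname{dist}(x,Z)$.

Lemma 4.1 handles the times with $r=0$. By monotone convergence, it remains to treat the times with $r\ge\delta$, with a bound independent of the parameter $\delta>0$.

### 4.1 The Distinguished Scales

Let $N=Z\times(0,\infty)$, with the normal frame induced by a definable normal frame of $Z$, and let $K=1$. Here $\nu_0=0$ and $X=z+\rho\nu'$, so these are the usual tubular coordinates.

Take the sheets $c_0,\dots,c_m$ and the constant $C_1$ from Lemma 3.3. Take $\Theta$, $\mathcal H$ and $N'$ from Proposition 3.4. Enlarge $\Theta$ and $N'$ so that (7) holds between every two sheets $c_j<c_i$.

From now on $\Theta^k$ denotes the $k$-th component of $\Theta$. Let $\mathcal F$ consist of the following functions on $N$, extended by zero where they are undefined:

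- the members of $\mathcal H$, and the characteristic function of $N'$;
- $c_i-c_j$ and $c_i-c_j-\|dc_j\|$, for $j<i$;
- $d\Theta^k\cdot dc_i$, and $\Theta^k-y$ for a parameter $y$;
- for each $i$, the following functions depending on a parameter $T$. Let $B_i$ be the set of $u$ over which some point of $\Sigma$ has $|v-c_i|\le C_1a$ and $|b-dc_i|>Ta$. Choose such a point definably. Include its coordinates, the function $v(u)-c_i(u)$, and the characteristic function of $B_i$.

Let $C_0\ge1$ be at least ten times the constant in Lemma 2.3 for these families. It is independent of $T$ and $y$. Fix

$$T=C_0(C_1+1).$$

We next choose a small constant $\varepsilon_0$, and then a much smaller constant $\eta$, as required in Section 4.2. Let $y$ run through a finite grid covering the ranges of the $\Theta^k$, with mesh $\eta/(C_0q)$, where $q$ is the number of components of $\Theta$. The list $\mathcal F$ is now finite.

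Let $N''$ be the union of the exceptional sets given by Lemma 2.3 for $\mathcal F$. It has dimension at most $d$ and contains $N'$. By cell decomposition and Lemma 2.3, there is a closed definable set $Z'\subset\overline Z$ of dimension less than $d$, containing $\overline Z\setminus Z$, with the following properties. We write $\Delta=\operatorname{dist}(\cdot,Z')$.

- Over each component of $Z\setminus Z'$, the set $N''\cap N$ is contained in the graphs of boundedly many $C^3$ functions $0<g_1<\dots<g_\ell$. We include the constant function $\delta$ among them.
- $|\nabla g_l|\le Cg_l/\Delta$, and the second derivative of the map defining $Z$ is at most $C/\Delta$.

For a small constant $\eta_1$, call $\{r+\delta\le\eta_1\Delta(x)\}$ the *tube*. At scale $r$ about a point of the tube, $Z$ is a graph of small curvature. So near the tube the nearest point $z(x)\in Z\setminus Z'$ is unique and $C^1$, with $|Dz|\le2$.

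The function $\psi=\eta_1\Delta(x)/(r+\delta)$ has gradient at most $C/\Delta$ where $1<\psi<2$. Apply $\mathbf P(d-1)$ and the splitting principle. On intervals with $\psi\le2$, the times with $r\ge\delta$ and $r|\nabla\varphi|\le1$ have $\Delta|\nabla\varphi|\le C$. They are covered by $\mathbf P(d-1)$.

We may therefore assume that the trajectory stays in the tube. Then $z(t)$ stays in one component of $Z\setminus Z'$. We abbreviate $g_l(z(x))$ to $g_l$.

Call a point of the tube *free* if $r>0$ and $r/g_l\notin[1/2,2]$ for all $l$. A *visit* is a compact time interval on which the trajectory is free. On a visit we use the lift with $u=(z,r)$.

For small $\eta_1$, each $g_l$ varies by less than ten percent within distance $r$ of $z$. So a free point satisfies $\operatorname{dist}(u,N'')\ge r/10$. Consequently, along a visit:

- every $F\in\mathcal F$ has constant sign, and $|dF|\le C_0|F|$;
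- each $\Theta^k$ has oscillation at most $\eta$, and $\|\cdot\|\le\eta|\cdot|$.

The second assertion follows from the first, applied to the functions $\Theta^k-y$. In particular (9) holds.

Moreover $u\notin B_i$. Otherwise the chosen section would be $C^1$ near $u$, and (3) would give

$$|b-dc_i|\le|d(v-c_i)|+a|D\omega|\le C_0C_1a+C_0a=Ta ,$$

a contradiction. Thus at almost every time of a visit we can choose an *index* $i=i(t)$ with

$$|v-c_i|\le C_1a,\qquad|b-dc_i|\le Ta.\tag{12}$$

### 4.2 Motion between the Scales

Let $\mathbf n$ be a field of unit covectors, defined on part of $N$. A time in a visit is *clean* for $\mathbf n$ if (4), (5) and (12) hold at that time and

$$a+\|\dot u\|<\varepsilon_0|\mathbf n\cdot\dot u| .$$

Its *sign* is the sign of $\mathbf n\cdot\dot u$.

Put $\sigma=|\mathbf n\cdot\dot u|$ at a clean time with index $i$. By (5) and (12),

$$|\dot u-dc_i|\le(3+T)\varepsilon_0\sigma\le\sigma/2$$

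for small $\varepsilon_0$. So $\mathbf n\cdot dc_i$ has the sign of the clean time, and has modulus at least $\sigma/2$.

Suppose that $\mathbf n\cdot dc_j$ has the opposite sign at the same point. Then $|d(c_i-c_j)|\ge\sigma/2$, and hence $|c_i-c_j|\ge\sigma/(2C_0)$. On the other hand, $|v-c_i|\le C_1\varepsilon_0\sigma$ and $\|dc_i\|\le(4+T)\varepsilon_0\sigma$. We fix $\varepsilon_0$ so small that, in this situation,

$$|v-c_i|\le\tfrac13|c_i-c_j|,\qquad\|dc_i\|\le|c_i-c_j|.\tag{13}$$

**Lemma 4.2** *Let $t_1<t_2$ be clean times of opposite signs in one visit. Suppose that each $\mathbf n\cdot dc_k$ has the same sign at $t_1$ as at $t_2$, and that $\int_{t_1}^{t_2}\|\dot u\|\,dt\le1/100$. Then $i(t_1)<i(t_2)$.*

*Proof* The indices $i=i(t_1)$ and $j=i(t_2)$ differ, because of their signs. Suppose that $j<i$. Put $h=c_i-c_j$ and $U=(v-c_j)/h$. By (13), $U(t_1)\ge2/3$ and $U(t_2)\le1/3$.

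Also by (13), $\|dc_j\|\le h$ at $t_2$. This inequality holds throughout the visit, since $h-\|dc_j\|\in\mathcal F$.

While $0<U<1$, estimates (5) and (8) give $\|\dot u\|\le3h+a/4$ for small $\eta$. Estimates (4) and (7) give

$$h\dot U\ge a^2-(2a+h)\|\dot u\| .$$

If $a\ge2\|\dot u\|$, then $\dot U\ge-\|\dot u\|$. Otherwise $a<12h$, and $\dot U\ge-25\|\dot u\|$. So $U$ can drop by at most $1/4$ within $(0,1)$, a contradiction. ∎

**Lemma 4.3** *If $\eta$ is small enough, every visit satisfies*

$$\int\|\dot u\|\,dt<\frac1{100},\qquad\int(a+\|\dot u\|)\,dt\le C_2,\qquad\int_{\{r|\nabla\varphi|\le1\}}|\dot\varphi|\,dt\le C_2,$$

*where the constant $C_2$ does not depend on $\eta$.*

*Proof* By Proposition 3.4, the last two bounds hold on any visit with $\int\|\dot u\|\,dt\le1/100$. It suffices to exclude a visit on which this integral equals $1/100$.

On such a visit, fix $k$ and put $\mathbf n=d\Theta^k/|d\Theta^k|$ where $d\Theta^k\ne0$. The signs of the functions $d\Theta^k\cdot dc_i$ are constant. By Lemma 4.2, the index increases whenever the sign of the clean times changes. So the visit splits into at most $m+1$ intervals, in each of which all clean times have the same sign.

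At almost every time that is not clean,

$$|\dot\Theta^k|\le\eta(a+\|\dot u\|)/\varepsilon_0 .$$

Since $\Theta^k$ has oscillation at most $\eta$, it follows that

$$\int|\dot\Theta^k|\,dt\le(m+1)\eta+2\eta C_2/\varepsilon_0 .$$

Sum over $k$. For small $\eta$ we get $\int\|\dot u\|\,dt<1/100$, a contradiction. ∎

### 4.3 Motion at One Scale

Let $g$ be one of the $g_l$, multiplied by a positive parameter. Let $K\ge1$ be a constant and $\phi$ a test function. For a time interval $J$, write $I(J)$ for the integral of $|\dot\phi|$ over the times in $J$ at which

$$r\le Kg,\qquad g|\nabla\phi|\le K .$$

**Lemma 4.4** *Fix two finite lists of definable functions on $Z$, whose members are denoted by $\gamma$ and $F$. Time can be cut into boundedly many compact intervals $J$, each of one of the following two kinds.*

1. *Each $F(z(t))$ has constant sign on $J$. If $r\le Kg$ throughout $[t_1,t_2]\subset J$, then $I([t_1,t_2])\le C$. If in addition $r=g$ at $t_1$ and $t_2$, and for some $\gamma$ we have $v\ge\gamma(z)$ at $t_1$ and $v\le\gamma(z)$ at $t_2$, then $I([t_1,t_2])\le1/2$.*
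2. *$I(J)\le C$.*

*Proof* Let $N_g$ be the graph of $g$ over the component of $Z\setminus Z'$ containing $z(t)$. Apply Proposition 3.4 to $N_g$, $\phi$ and the functions $\gamma$, with $1+(K+2)^2$ in place of $K$. This gives $\Theta_g$, $\mathcal H_g$ and an exceptional set, which we regard as objects on $Z$.

Apply Lemma 2.3 to the functions $F$, the members of $\mathcal H_g$, and the components of $\Theta_g$ and $\nabla g$. Let $Z''$ be the union of $Z'$ and all the resulting exceptional sets. Put $\Delta''=\operatorname{dist}(x,Z'')$.

For a small constant $\eta_2$, the function $\psi=\eta_2\Delta''/(r+g)$ has gradient at most $C/\Delta''$ where $1<\psi<2$. Use $\mathbf P(d-1)$ and the splitting principle.

On an interval with $\psi\le2$, the times counted in $I$ have $\Delta''|\nabla\phi|\le C$. By $\mathbf P(d-1)$, this interval is of kind 2.

On an interval with $\psi\ge1$, the point $z(t)$ avoids $Z''$. So the signs of the functions $F$ are constant. We construct a lift to $N_g$ at the times with $r\le Kg$.

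Let $z=z(x)$, and rescale by $g(z)$. On the unit ball about $z$, the manifold $Z$ is $C^2$-close to its tangent plane and $g$ is $C^2$-close to $1$. The errors are $O(\eta_2)$. Thus the function

$$z'\longmapsto\frac{|x-z'|^2+g(z')^2}{g(z')}\qquad(z'\in Z)$$

is $C^2$-close to $|z'-z|^2+r^2+1$. It has a unique critical point $z_g(x)$ in that ball. This point is definable and $C^1$ in $x$, with bounded derivative.

Put

$$u=(z_g,g(z_g)),\qquad Y=\frac{x-z_g}{g(z_g)},\qquad\nu=\frac{(2Y,\ |Y|^2-1)}{|Y|^2+1}.$$

The critical point equation says exactly that $\nu$ is normal to $N_g$ at $u$. Then $x=X(u,E^{\mathsf T}\nu)$, and we have our lift. If $r=g$, then $z$ itself solves the critical point equation, so $z_g=z$.

The hyperbolic norm of the differential of a function on $N_g$ is at most $g$ times the norm of its gradient on $Z$. So Lemma 2.3 gives (9) with $C_0=1$, once $\eta_2$ is small.

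Finally, the components of $\Theta_g(z_g(x))$ are test functions with gradients at most $C/\Delta''$. By $\mathbf P(d-1)$, the integral of $\|\dot u\|$ over the times with $r\le Kg$ is bounded. A bounded number of further cuts makes it smaller than any prescribed constant on each interval. Proposition 3.4 now shows that these intervals are of kind 1. ∎

### 4.4 Counting the Passages between Scales

Lemma 4.4 controls each stay below a given scale. It remains to bound the number of returns.

**Proposition 4.5** *For every $l$, every constant $K\ge1$ and every test function $\phi$, the integral of $|\dot\phi|$ over the times with $r\le Kg_l$ and $g_l|\nabla\phi|\le K$ is bounded.*

In the tube, $r/g_l$ has gradient at most $C/g_l$. So the proposition applies to its truncations, and the splitting principle becomes available for $r/g_l$.

*Proof* We use descending induction on $l$.

*Step 1: removing the higher scales.* Suppose that $l<\ell$. The truncation of $g_{l+1}/g_l$ to $[5K,10K]$ has gradient at most $C/\Delta$. By $\mathbf P(d-1)$ and splitting, we may assume that $g_{l+1}\le10Kg_l$ throughout, or that $g_{l+1}\ge5Kg_l$ throughout.

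In the first case the assertion follows from the one for $l+1$. In the second case, split according to the truncation of $r/g_{l+1}$ to $[1/4,1/3]$, using the assertion for $l+1$. Intervals with $r\ge g_{l+1}/4$ contain no relevant times.

So we may assume that $r\le g_{l+1}/3$ throughout. For every $l$, including $l=\ell$, the trajectory is now free whenever $r>2g_l$. At those times $(z,r)$ lies in one connected region missing $N'$. The sheets there have a single consistent numbering.

*Step 2: a level at which most passages are clean.* Put $s=\log(r/g_l)$ and $s_1=1+\log K$. Let $S$ be a large constant. A *passage* is a minimal time interval on which $s$ goes from $s_1$ to $s_1+S$ (outward), or from $s_1+S$ to $s_1$ (inward). Passages alternate in direction, and each is a visit. Let $P$ be their number.

Take $\mathbf n=ds/|ds|$. At free points $1\le|ds|\le2$, if $\eta_1$ is small. So at almost every time that is not clean,

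$$|\dot s|\le2(a+\|\dot u\|)/\varepsilon_0 .$$

By Lemma 4.3, the values taken by $s$ at the non-clean times of one passage form a set of measure at most $2C_2/\varepsilon_0$.

Choose $S$ with $S-1>4(m+2)C_2/\varepsilon_0$. By averaging, there is $s_0\in(s_1+1,s_1+S)$ such that all but at most $P/(2(m+2))$ passages meet the level $s_0$ only at clean times. Call these passages *good*.

In each good passage, mark the first time at which $s=s_0$. Its sign is the direction of the passage.

*Step 3: the index increases.* Apply Lemma 4.4 with $g=e^{s_0}g_l$ and the test function $\min(r/g,1)$. Take its constant large enough, in particular at least $e^S$. As the functions $F$ take the $ds\cdot dc_i$, and as the functions $\gamma$ take the $(c_i+c_j)/2$. All of them are evaluated at $(z,g(z))$, and set to zero where undefined. The number $s_0$ is only a parameter, so the constants do not depend on it.

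Each passage contributes at least $1-1/e$ to $I$. So only boundedly many passages lie in intervals of kind 2.

Consider two consecutive good passages in one interval of kind 1, with marked times $t_1<t_2$. Each $\mathbf n\cdot dc_k$ has the same sign at these two times. We claim that $i(t_1)<i(t_2)$.

If the first passage is outward, then $s\ge s_1$ on $[t_1,t_2]$. This interval is a visit, and the claim follows from Lemmas 4.2 and 4.3.

If the first passage is inward, then $r\le e^Sg$ on $[t_1,t_2]$. The indices $i=i(t_1)$ and $j=i(t_2)$ differ, because of their signs. Suppose that $j<i$. By (13),

$$v\ge\tfrac12(c_i+c_j)\ \text{ at }t_1,\qquad v\le\tfrac12(c_i+c_j)\ \text{ at }t_2 .$$

Lemma 4.4 gives $I([t_1,t_2])\le1/2$. But $s$ falls from $s_0$ to $s_1$ and returns, so $I([t_1,t_2])\ge2(1-1/e)$. This contradiction proves the claim.

*Step 4: conclusion.* There are at most $m+1$ indices. So $m+2$ consecutive good passages cannot lie in one interval of kind 1.

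Divide the passages into consecutive blocks of $m+2$. Apart from boundedly many blocks, each contains a passage that is not good. Hence

$$\frac{P}{m+2}\le\frac{P}{2(m+2)}+C,$$

and $P$ is bounded.

The times with $r\le Kg_l$ are therefore covered by boundedly many intervals on which $r\le e^{s_1+S}g_l$. On these, apply Lemma 4.4 with $g=g_l$, the constant $e^{s_1+S}$, and the given $\phi$. ∎

### 4.5 End of the Proof

*Proof of $\mathbf P(d)$* Use Proposition 4.5 to split time according to the truncations of every $r/g_l$ to $[1/3,2/5]$ and to $[5/2,3]$. On each of the boundedly many resulting intervals, one of three things happens.

- For some $l$, we have $1/3\le r/g_l\le3$ throughout. Then $r|\nabla\varphi|\le1$ implies $g_l|\nabla\varphi|\le3$, and Proposition 4.5 applies.
- We have $r<\delta$ throughout, and there is nothing to prove.
- The interval is a visit, and Lemma 4.3 applies.

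The resulting bound does not depend on $\delta$. This completes the induction. ∎

*Proof of Theorem 2.2* By $\mathbf P(n-1)$ and Lemma 4.1 with $d=n$, every bounded Lipschitz definable function has bounded variation along trajectories.

Let $A$ be closed, and suppose that $\{t:x(t)\in A\}$ has at least $k$ components. Choose $k$ times in distinct components. Between each two consecutive ones there is a time at which $x\notin A$.

For small $\delta>0$, the function $\min(1,\operatorname{dist}(x,A)/\delta)$ therefore has variation at least $2(k-1)$. These functions form a definable family. So $k$ is bounded.

Every definable set is a Boolean combination of boundedly many closed definable sets, by cell decomposition. The general case follows. ∎

## 5 The Algebraic, Analytic and Semi-Algebraic Cases

*Proof of Theorem 1.1* We may assume that the number of equations of $V$ is bounded in terms of $n$ and $D$. The sets $M'$ of points near which $V$ is a $C^1$ submanifold form a semi-algebraic family, and $M\subset M'$. So the relations

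$$\{(x,-\nabla_{M'}f(x),-f(x)):x\in M'\}$$

form a semi-algebraic family of gradient relations, and $(x(t),-f(x(t)))$ is a trajectory.

By Theorem 2.2, the zero set of $P(x(t))$ has boundedly many components. The function $P(x(t))$ is analytic, so these components are points unless it vanishes identically. This proves 1.

Let $\psi$ be a coordinate of $\nabla_{M'}f/|\nabla_{M'}f|$ or of $(x-x_0)/|x-x_0|$. The level sets of these functions form a semi-algebraic family. By Theorem 2.2, $\psi(x(t))$ takes all but countably many values at most $C$ times. Since $|\psi|\le1$, Banach's indicatrix formula bounds its variation by $2C$. This proves 2 and 3. ∎

*Proof of Theorem 1.2* By the Janet–Cartan theorem [24], a neighbourhood of $x_0$ has an analytic isometric embedding in a Euclidean space. Restrict to the image of a small closed coordinate ball. There the gradient of $f$ defines a globally subanalytic gradient relation, and the part of $A$ in the ball is globally subanalytic.

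Theorem 2.2, applied to a tail of the trajectory, gives the first assertion. In a chart, the coordinates of $\nabla f/|\nabla f|$ are bounded subanalytic functions off the critical set. As in the preceding proof, they have finite variation along the tail. So they converge. ∎

Finally, consider a basic closed semi-algebraic set

$$S=\{x\in\mathbb R^n:q_1(x)\ge0,\dots,q_s(x)\ge0\}.$$

Let $N_S(x)$ be its Clarke normal cone, that is, the closed convex hull of the limits of Fréchet normals. A projected gradient trajectory is a locally absolutely continuous curve in $S$ satisfying

$$\dot x\in-\nabla f(x)-N_S(x)\tag{14}$$

almost everywhere. No constraint qualification is assumed.

**Corollary 5.1** *Let $f,q_1,\dots,q_s$ have degree at most $D$. The time interval of any solution of* (14) *can be partitioned into at most $C(n,D,s)$ points and intervals, on each of which the active set $\{i:q_i(x(t))=0\}$ is constant.*

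*Proof* Take a semi-algebraic Whitney stratification of $S$. By condition (a), $N_S(x)$ is orthogonal to the stratum through $x$; compare the projection formula of [25]. An absolutely continuous curve in $S$ is tangent to its stratum at almost every time. Hence

$$\Lambda=\{(x,-\nabla f(x)-w,-f(x)):x\in S,\ w\in N_S(x)\}$$

is a gradient relation, and solutions of (14) give trajectories of $\Lambda$. These relations form a semi-algebraic family. Apply Theorem 2.2 to the sets $\{q_i=0\}$. ∎

**Remark 5.2** The proof gives no useful estimate for $C(n,D)$. In particular, we do not know whether the singly exponential growth in Example 1.3 is the true one. We also make no claim for o-minimal structures that are not polynomially bounded, where Lemma 2.3 fails.
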